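# Causal Identification with Shared Mechanisms Is Highly Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A structural causal model (SCM) can be read as a message-passing computation in which all nodes share one function. Relational causal models make this sharing an assumption, and it identifies effects that the do-calculus cannot reach. Their existing complete identification method requires distinct objects to be unconfounded. We show that no complete method exists in general. With binary observed variables and one positive observational distribution, identifiability is $\Pi^1_1$-complete, even for one fixed relational causal graph with two attributes. Hence neither identifiability nor its failure has a complete system of finite certificates. The problem remains undecidable when latent variables have finitely many states. On the positive side, we give an algorithm that finds a rational identification formula whenever one exists. We also give a necessary and sufficient criterion for diagrams in which no variable shares a district with one of its parents.

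## 1 Introduction

Causal knowledge is useful largely because it can be reused. One law governs many particles, and one model of a driver describes many cars. Deep learning exploits such repetition through weight sharing, most visibly in graph neural networks (GNN). Causal inference has a complete account of which interventions can be predicted from observations (Pearl, 2009; Shpitser and Pearl, 2006; Huang and Valtorta, 2006), but that account gives every variable a mechanism of its own.

Zečević et al. (2021) connected the two subjects. They wrote an SCM as message passing with shared functions, and an intervention as the removal of incoming messages. Their shared functions may inspect node identities, so they represent every SCM. If the functions see only labels, and labels repeat, then sharing becomes a causal assumption. It is the assumption behind the relational SCMs of Ejaz and Bareinboim (2026). We ask whether it admits a complete identification method when hidden causes act on several objects. Our starting point is that integrating the latent variables out of a shared layer produces hypergraph homomorphism densities, with the mechanisms as kernels.

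We make five contributions: (1) We convert any system of equations in such densities into an identification problem; (2) We determine the exact degree of unsolvability of identification with shared mechanisms, which excludes a complete calculus for relational SCMs; (3) We show that finite latent state spaces do not restore decidability, and that neural identifiability can differ from identifiability; (4) We give a complete algorithm for finding rational identification formulas; (5) We characterize identifiability on a class of diagrams that allows confounding across objects.

## 2 Background and Related Work

We review the models, the known identification results, and the undecidability theorems used later.

**Notation.** Capital letters denote variables, lower-case letters their values, and bold letters sets or tuples. Double braces denote multisets. Functions are Borel, and integrals are over unit cubes with Lebesgue measure. A set of integers is $\Sigma^1_1$ if it is defined by an existential quantifier over integer sequences followed by an arithmetical condition. The complements of such sets are $\Pi^1_1$. Completeness refers to computable many-one reductions. A $\Pi^1_1$-complete set is not arithmetical.

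**Graph Neural Networks.** A message-passing layer updates each node by a common function of its own features and the multiset of its incoming edge and neighbor features (Gilmer et al., 2017). Following Zečević et al. (2021), we use such a layer as the structural equations of an SCM. We allow an arbitrary function of the multiset.

**Causal Inference.** In an ordinary causal diagram, an identifiable effect has a do-calculus derivation, and a non-identifiable effect has a finite obstruction called a hedge (Shpitser and Pearl, 2006). Xia et al. (2021) showed that identifiability among neural SCMs agrees with identifiability among all SCMs. When only marginals are available, the do-calculus is incomplete (Kivva et al., 2026). For given finite alphabets, however, such questions remain decidable by real quantifier elimination, since latent state spaces can be bounded (Zhang et al., 2022).

A *district* is a class of the equivalence relation on observed nodes generated by having a common latent parent. Its *factor* is the expectation, over the latents, of the product of its nodes' conditional probabilities. A positive observational distribution determines every district factor (Tian and Pearl, 2002).

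**Shared Mechanisms.** The closest work is that of Ejaz and Bareinboim (2026). They define relational identification (their Def. 4.2), and give sufficient conditions (Thm. 4.3, Prop. 4.4) and a necessary condition (Prop. 4.5). Their sound and complete neural procedure assumes that there is no unobserved confounding between objects. Weinstein and Blei (2024) study sharing in hierarchical models. Rabel and Runge (2026) develop identification from symmetries of mechanisms and leave general completeness open.

**Densities and Undecidability.** For a simple graph $H$ and a symmetric $K:[0,1]^2\to[0,1]$, let $t(H;K)=\int\prod_{ij\in E(H)}K(u_i,u_j)\,d\mathbf u$. Finite graphs are identified with their adjacency step functions. Every such $K$ is a limit of finite graphs in all these densities (Lovász and Szegedy, 2006).

*Fact 1 (Hatami and Norine, 2011, Thm. 2.12).* Given graphs $H_i$ and integers $a_i$, it is undecidable whether $\sum_i a_i t(H_i;K)\ge0$ for every finite graph $K$.

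A *tile system* consists of tiles $1,\dots,d$ and two binary relations $\mathsf H,\mathsf V$ on them. A *recurring tiling* is a map $\omega:\mathbb N^2\to\{1,\dots,d\}$ such that
$$(\omega(n,m),\omega(n+1,m))\in\mathsf H,\qquad(\omega(n,m),\omega(n,m+1))\in\mathsf V$$
for all $n,m$, and $\omega(n,0)=1$ for infinitely many $n$.

*Fact 2 (Harel, 1985).* The existence of a recurring tiling is $\Sigma^1_1$-complete.

High undecidability is also known for probability logics, including that of Kuyper and Terwijn (see Yang, 2014). Our instances contain no formula and no numerical probabilities, only a diagram and a query.

## 3 The GNN-SCM-Density Connection

We first define the model class.

**Definition 1 (Shared SCM.)** A *labelled diagram* $G$ is a finite directed acyclic multigraph with observed nodes $\mathbf V$ and parentless latent nodes $\mathbf U$. Each observed node $i$ has an integer label $\tau_i$, and each edge has an integer label. Parallel edges may leave observed nodes only. A *shared SCM*, or *model*, is a single $[0,1]$-valued function $\phi$. It generates the binary variables
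$$V_i:=\mathbf 1\Big[\epsilon_i<\phi\big(\tau_i,\ \{\!\{(e,V_j):j\xrightarrow{e}i\}\!\},\ \{\!\{(e,U_l):l\xrightarrow{e}i\}\!\}\big)\Big],\tag{1}$$
where all $U_l$ and $\epsilon_i$ are independent and uniform on $[0,1]$.

The *context* $c_i(\mathbf v)$ consists of $\tau_i$, the first multiset in (1), and the multiset of labels on the latent edges into $i$. A diagram has finitely many contexts. Fixing a context $c$ leaves a *kernel* $\phi_c$, a function of the latent parents that is symmetric in equally labelled arguments. Kernels of different contexts can be chosen independently.

An intervention cuts the messages into $\mathbf X$ and fixes its values. For $\mathbf v$ consistent with $\mathbf x$, this gives
$$p(\mathbf v\mid do(\mathbf x))=\int\prod_{i\notin\mathbf X}\phi_{c_i(\mathbf v)}(\mathbf u_i)^{v_i}\big(1-\phi_{c_i(\mathbf v)}(\mathbf u_i)\big)^{1-v_i}\,d\mathbf u,\tag{2}$$
where $\mathbf u_i$ lists the latent parents of $i$. If all labels are distinct, we recover ordinary SCMs. A model is *finite* if its kernels are step functions for a partition of $[0,1]$ into finitely many intervals. This amounts to giving the latents finitely many states.

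**Definition 2 (Identifiability.)** An instance consists of a source diagram $G$, a target diagram $G^*$, and a query $Q=p(\mathbf y\mid do(\mathbf x))$ in $G^*$. A model is *positive* if $p(\mathbf v)>0$ for all $\mathbf v$ in $G$. The query is *identifiable* within a class of models if any two positive models of that class with the same $p(\mathbf V)$ on $G$ agree on $Q$. Unless stated otherwise, the class contains all models.

Our lower bounds use $G^*=G$ and $Q=p(Y{=}1\mid do(X{=}1))$. Exchanging $0$ and $1$ everywhere permutes the models, so this query is identifiable exactly when all of $p(Y\mid do(X))$ is.

The same kernel can occur many times in (2), which suggests the following language.

**Definition 3 (Density Polynomial.)** Fix finitely many function symbols $k$, each with an arity, possibly zero. A *density monomial* is an integral $\int\prod_\nu k_\nu(\mathbf u_\nu)\,d\mathbf u$ in which each tuple $\mathbf u_\nu$ consists of distinct variables. The empty product is $1$. A *density polynomial* is an integer linear combination of density monomials.

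Although a diagram specifies no numbers, it can encode any equation in this language.

**Theorem 1 (Equation-Diagram Conversion.)** *From density polynomials $f_1,\dots,f_J$ one can compute a labelled diagram $G$ with nodes $X,Y$ such that $Q=p(Y{=}1\mid do(X{=}1))$ has the following properties.*

*(a) Every positive model $\phi$ assigns a $[0,1]$-valued function $k^\phi$ to each occurring symbol, by integrating out one argument of one of its kernels. Nullary symbols receive values in $(0,1)$. If this assignment is not a common zero of the $f_j$, then every model with the same $p(\mathbf V)$ has the same $Q$.*

*(b) If the $f_j$ have a common zero with all values in $(0,1)$, then $Q$ is not identifiable. If that zero consists of step functions, two finite models witness the failure.*

*Proof outline (details in A.1).* We write each $f_j$, up to a positive factor, as the difference of two observable probabilities $\pi_1,\pi_2$. We then place copies of $Y$ so that the data reveal $\eta-\theta\pi_1$ and $\eta-\theta\pi_2$. Here $\theta$ determines the effect and $\eta$ is a nuisance term. If $\pi_1\ne\pi_2$ for some $j$, subtraction gives $\theta$. If equality can hold for every $j$, an explicit perturbation changes $\theta$ while preserving the whole observational distribution.

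The use of rewired copies of the same mechanisms resembles inflation (Wolfe et al., 2019). Here the copies belong to the observed system.

## 4 Limits of GNN-based Causal Inference

We now choose the equations. All remaining proofs are in the Appendix.

**Proposition 1 (Tilings as Equations.)** *From a tile system one can compute density polynomials, each belonging to a fixed finite list up to renaming of symbols, with the following properties.*

*(a) If they have a common zero with values in $[0,1]$, then a recurring tiling exists. Moreover, one unary function in that zero has infinitely many level sets of positive measure.*

*(b) If a recurring tiling exists, they have a common zero with values in $[1/4,3/4]$.*

We force pointwise identities by integrating squares, as in the theory of finitely forcible graphons (Lovász and Szegedy, 2011). To express recurrence we use the four-cycle density, the measure of quasirandomness of Chung et al. (1989). For a $\pm1$-valued kernel it can be arbitrarily small but never zero. A sequence of such densities that tends to zero must therefore change infinitely often.

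**Theorem 2 (Degree of Unsolvability.)** *Identifiability in shared SCMs is $\Pi^1_1$-complete. Hardness holds for $G^*=G$, one treatment, one outcome, and in-degrees bounded by an absolute constant.*

Both halves of the classical theory, the calculus and the hedges, thus fail to extend.

**Corollary 1 (No Complete Certificates.)** *No system of finite, algorithmically checkable certificates is sound and complete for identifiability. The same holds for non-identifiability. No algorithm produces, on every instance, a sequence of guesses that is eventually correct.*

In a relational SCM, a fixed relational causal graph describes the types of objects, and a *skeleton* lists the actual objects and their relations. The difficulty persists when only the skeleton and query vary.

**Corollary 2 (Relational Identification.)** *There is a fixed relational causal graph with two binary attributes for which relational identifiability, in the sense of Ejaz and Bareinboim (2026, Def. 4.2), is $\Pi^1_1$-hard. This holds with one source skeleton, equal to the target, and observational data only.*

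Restricting the mechanisms does not remove undecidability, as long as finite models remain available.

**Corollary 3 (Finite Latent Variables.)** *Identifiability is undecidable within every class of models that contains the finite models.*

Such a restriction can nevertheless change the answer. Call a model *piecewise polynomial* if each kernel is polynomial on each of finitely many polytopes that partition its cube, up to null sets. This class contains the finite models. It also contains the shared models in which a variable is the thresholded output of a ReLU or threshold network applied to its parents and uniform noise. Indeed, the kernels of these models are volumes of sections of finite unions of polytopes.

**Corollary 4 (Failure of Neural Duality.)** *There is an explicit instance that is identifiable within the piecewise polynomial models but is not identifiable.*

So the exact duality of Xia et al. (2021) does not extend to these networks when weights are shared and objects are confounded.

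## 5 Identifiability and Estimands

In ordinary diagrams, an effect is identifiable exactly when it has an identification formula. With sharing, we can still decide whether a rational formula exists, provided its denominator may vanish on exceptional models.

**Definition 4 (Estimand.)** An *estimand* for $Q$ is a pair of polynomials $\alpha,\beta$ with rational coefficients in the source probabilities $p(\mathbf v)$ such that $\beta(p)Q=\alpha(p)$ in every positive model, and $\beta(p)\ne0$ in some positive model.

Every do-calculus formula yields an estimand after clearing denominators. The obstacle to finding estimands in general is that the models form an infinite-dimensional family. We remove it by passing to finitely many densities.

A *pattern* $H$ consists of a finite vertex set and a finite multiset of hyperedges, with no isolated vertices. A hyperedge is a context $c$ together with a tuple of distinct vertices, one for each argument of $\phi_c$. Tuples are taken up to permutations of equally labelled arguments. Let $t(H)$ be the integral of the product of the corresponding kernels. A nonempty pattern is *connected* if it is not a disjoint union of two nonempty patterns. The density $t$ is multiplicative over connected components.

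For $\mathbf S\subseteq\mathbf V$, let $H(\mathbf S,\mathbf v)$ have one hyperedge for each $i\in\mathbf S$, formed by $c_i(\mathbf v)$ and the latent parents of $i$. Expanding (2) gives
$$p(\mathbf v)=\sum_{\mathbf S\supseteq\{i:v_i=1\}}(-1)^{|\mathbf S|-\sum_i v_i}\,t\big(H(\mathbf S,\mathbf v)\big),\tag{3}$$
and $Q$ has a similar expansion in $G^*$. Introduce one indeterminate $z_H$ for each isomorphism class of connected patterns that occurs. We obtain computable integer polynomials $P_{\mathbf v}(\mathbf z)$ and $q(\mathbf z)$ which equal $p(\mathbf v)$ and $Q$ at $z_H=t(H)$. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the $P_{\mathbf v}$.

**Theorem 3 (Complete Estimand Search.)** *(a) The query has an estimand if and only if $q\in\mathbb F$. Algorithm 1 decides this and returns an estimand when one exists. (b) If $q$ is transcendental over $\mathbb F$, then $Q$ is not identifiable, even within the finite models.*

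> **Algorithm 1: Estimands for Shared SCMs**
>
> **Input:** diagrams $G,G^*$ and a query $Q$.
>
> 1. Compute the polynomials $P_{\mathbf v}$ and $q$.
> 2. By elimination, compute the kernel $I$ of the map $\mathbb Q[\mathbf y,y_0]\to\mathbb Q[\mathbf z]$ given by $y_{\mathbf v}\mapsto P_{\mathbf v}$ and $y_0\mapsto q$.
> 3. Compute a lexicographic Gröbner basis of $I$ with $y_0$ largest.
> 4. If it contains some $\beta(\mathbf y)y_0-\alpha(\mathbf y)$ with $\beta(P)\neq0$, return $(\alpha,\beta)$. Otherwise report that there is no estimand.

Steps 2–4 follow the method of García-Puente et al. (2010) for finitely parameterized models. What makes them complete here is that the $z_H$ satisfy no algebraic relation. The same fact settles identifiability itself on a broad class.

**Corollary 5 (Complete Criterion.)** *Suppose that no observed node of $G$ has a parent in its own district. For any $G^*$, the query $Q$ is identifiable if and only if every pattern $H$ whose variable $z_H$ appears in $q$ is isomorphic to a component of some pattern $H(\mathbf S,\mathbf v)$ of $G$.*

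The results of this section concern Definition 1, in which no aggregator such as a sum or maximum is prescribed.

## 6 Illustration

A small example shows how sharing identifies an effect.

**The Diagram.** There are four components, two for each $s\in\{1,2\}$. Each has latents $W,U_1,U_2$, a node $B$ that reads all three in this order, and a node $A_s$ that reads $U_s$. It also has a node $Y$ that reads $W$ and an ordered pair of observed parents. The pair is $(B,A_s)$ in the first component for $s$ and $(A_s,B)$ in the second. Nodes with the same name share their mechanism. The query is $\theta=p(Y{=}1\mid do(B{=}1,A_1{=}0))$ in the first component for $s=1$. Since $B$ is a confounded parent of $Y$, the do-calculus cannot identify it.

**The Estimand.** Let $g(W)$ be the kernel of $Y$ at input $(1,0)$, so that $\theta=\mathbb E g(W)$, and let $\pi_s=\mathbb EA_s$. The two components for $s$ reveal $\mathbb E[gB(1-A_s)]$ and $\mathbb E[gA_s(1-B)]$. Their difference is $D_s=\mathbb E[gB]-\theta\pi_s$. Hence
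$$\theta=\frac{D_1-D_2}{\pi_2-\pi_1}\qquad\text{whenever }\pi_1\ne\pi_2.$$
The denominator plays the role of instrument strength. The hard instances of Theorem 2 have many ratios of this kind. What is undecidable is whether all their denominators can vanish in one positive model.

## 7 Conclusions and Future Work

Reading an SCM as a shared message-passing layer turns its probabilities into homomorphism densities. We used this to show that identifiability with shared mechanisms is $\Pi^1_1$-complete (Thm. 2), so relational identification has no complete calculus (Cors. 1, 2). The same connection gives a complete search for estimands (Thm. 3) and a complete criterion under a district condition (Cor. 5).

Our lower bounds use the standard definition of identifiability, which quantifies over all positive models. They do not settle generic identifiability when $q$ is algebraic over $\mathbb F$ but lies outside it. It also remains open whether the lower bounds hold without edge labels, or when each latent has at most two children.

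## Appendix A: Proofs

### A.1 Proof for Theorem 1 (Equation-Diagram Conversion)

We first turn polynomials into probabilities, then build the diagram, and then prove the two claims. Throughout, the latent edges into a node are labelled $1,2,\dots$ in the order given.

**Tests.** Give each symbol $k$ its own node label. For a density monomial, create one latent for each integration variable and one observed node for each factor. The node for $k(\mathbf u)$ has label $k$. It reads the latents $\mathbf u$, followed by one fresh latent. It has no observed parents, so it has a single kernel $\phi_k$. Define
$$k^\phi(\mathbf u)=\int\phi_k(\mathbf u,e)\,de.$$
By (2), the probability that all these nodes equal $1$ is the monomial evaluated at the functions $k^\phi$.

A *coin* is a node with one further label that reads one fresh latent. All coins have the same mean $\gamma$.

By repeating terms, write
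$$f_j=\sum_{i=1}^{N}\mu_i^1-\sum_{i=1}^{N}\mu_i^2,$$
where $N=N_j\ge1$ and each $\mu_i^s$ is a monomial or the placeholder $0$. For $s\in\{1,2\}$, *test* $(j,s)$ is the disjoint union of $N$ coins and the diagrams of the monomials $\mu_i^s$. Let $\mathbf A$ denote its observed nodes. Put $F_{j,s}(\mathbf A)=1$ if exactly one coin equals $1$, say the $i$th, the term $\mu_i^s$ is a monomial, and all nodes of that monomial equal $1$. Otherwise put $F_{j,s}(\mathbf A)=0$. With $\pi_{j,s}=\mathbb EF_{j,s}(\mathbf A)$, we have
$$\pi_{j,1}-\pi_{j,2}=\gamma(1-\gamma)^{N-1}f_j(k^\phi).\tag{4}$$

**The diagram.** Let $M$ exceed the number of observed nodes in every test. Take new labels $X,Y,Z,B_1,\dots,B_J$. A $Z$-node has no parents. A $Y$-node has one latent parent $W$ and $2M$ observed incoming edges, labelled $1,\dots,2M$ and called *slots*. Its context is *active* if the first $M$ slots carry $1$ and the last $M$ carry $0$.

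For each $j$, each $s$, and each assignment $\mathbf a$ to the observed nodes of test $(j,s)$, form a component $G_{j,s,\mathbf a}$ from:

- a latent $W$ and disjoint copies of the latents of both tests $(j,1)$ and $(j,2)$;
- the observed nodes $\mathbf A$ of test $(j,s)$ only;
- a node $B$ with label $B_j$ that reads $W$ and then all the other latents, in an order depending only on $j$;
- a $Y$-node with latent parent $W$.

Prescribe the values $\mathbf a$ for $\mathbf A$ and $1-F_{j,s}(\mathbf a)$ for $B$. Connect each of these at most $M$ nodes to its own slot whose active value is the prescribed one. Fill the remaining slots with distinct new $Z$-nodes. The context is then active exactly when $\mathbf A=\mathbf a$, $B\ne F_{j,s}(\mathbf a)$, and the $Z$-nodes take their active values.

Add two more components:

- The *query component* has a latent $W$ with children $X$ and $Y$. The node $X$ fills the first $M$ slots, and one $Z$-node fills the others. These are the $X$ and $Y$ of the theorem.
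- The *calibration component* has a $Y$-node, its latent parent, and one $Z$-node that fills all slots.

Let $G$ be the disjoint union of all components. They are independent in every model.

Let $g$ be the kernel of the active context and $\theta=\int g$. Let $\theta'$ be the integral of the $Y$-kernel whose slots all carry $1$, and let $\zeta$ be the mean of a $Z$-node. Then
$$Q=(1-\zeta)\theta+\zeta\theta'.\tag{5}$$

**Proof of (a).** Positivity puts $\gamma$, $\zeta$, and all nullary $k^\phi$ in $(0,1)$, since each is the mean of an observed node. The distribution $p(\mathbf V)$ determines $\zeta$ and every $\pi_{j,s}$. It also determines $\theta'$, which is $p(Y{=}1\mid Z{=}1)$ in the calibration component.

In $G_{j,s,\mathbf a}$, take the probability that the context is active and $Y=1$. Divide it by the probability that the $Z$-nodes take their active values. This determines
$$b_{j,s,\mathbf a}=\mathbb E\big[g(W)\,\mathbf 1\{\mathbf A=\mathbf a,\ B\ne F_{j,s}(\mathbf a)\}\big].$$
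The law of $(W,\mathbf A,B)$ does not depend on $\mathbf a$. For bits $B,F$ we have $(1-2F)\mathbf 1\{B\ne F\}=B-F$. Since $W$ is independent of $\mathbf A$,
$$D_{j,s}:=\sum_{\mathbf a}\big(1-2F_{j,s}(\mathbf a)\big)b_{j,s,\mathbf a}=\mathbb E[g(W)B]-\theta\,\pi_{j,s}.$$
All $B_j$-nodes share one kernel, so the law of $(W,B)$ does not depend on $s$. Therefore
$$D_{j,1}-D_{j,2}=\theta\,(\pi_{j,2}-\pi_{j,1}).\tag{6}$$
If $f_j(k^\phi)\ne0$, then $\pi_{j,1}\ne\pi_{j,2}$ by (4). Equations (5) and (6) hold in every model with this $p(\mathbf V)$, and they determine $Q$.

**Proof of (b).** Take a common zero with values in $(0,1)$. Put $\phi_k(\mathbf u,e)=\mathbf 1[e<k(\mathbf u)]$, give coins the kernel $\mathbf 1[e<1/2]$, and let $\zeta=1/2$. Each test then has a positive distribution, and its observed nodes are deterministic functions of its latents. By (4), $\pi_{j,1}=\pi_{j,2}=:\pi_j$.

Split $[0,1]$ into four equal intervals $I_1,\dots,I_4$. A $B_j$-node reads the latents of both tests. It can thus compute the outputs $\mathbf A^1,\mathbf A^2$ of both, including the test whose observed nodes are absent. Define kernels and an auxiliary function $h$ as follows.

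| | $W\in I_1$ | $W\in I_2$ | $W\in I_3$ | $W\in I_4$ |
|---|---|---|---|---|
| $\phi_{B_j}$ | $F_{j,1}(\mathbf A^1)$ | $F_{j,2}(\mathbf A^2)$ | $\pi_j$ | $1/2$ |
| $\phi_X$ | $1/4$ | $1/4$ | $1/2$ | $1/2$ |
| $h$ | $1$ | $1$ | $-1$ | $0$ |

For $\varepsilon\in\{0,1/4\}$, let $g=1/2+\varepsilon h$, and let all other $Y$-kernels equal $1/2$. Both models are positive. Indeed, given $W\in I_4$, the nodes $B,X,Y,Z$ of a component are fair bits, independent of each other and of $\mathbf A$.

Only configurations with an active context can have a probability that depends on $\varepsilon$. The calibration component has none. In the query component, the coefficient of $\varepsilon$ is a multiple of
$$\int h\,\phi_X=\tfrac14\big(\tfrac14+\tfrac14-\tfrac12\big)=0.$$
In $G_{j,s,\mathbf a}$, it is a multiple of
$$\mathbb E\big[h(W)\,\mathbf 1\{\mathbf A=\mathbf a,\ B\ne F_{j,s}(\mathbf a)\}\big].\tag{7}$$
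Given $W\in I_s$, the event in (7) is impossible. Given $W\in I_{3-s}$, the node $B$ is a function of the other test's latents, so it is Bernoulli$(\pi_j)$ and independent of $\mathbf A$. The same conclusion holds given $W\in I_3$. These two intervals have weights $+1$ and $-1$, and $I_4$ has weight $0$. Thus (7) vanishes.

The two models therefore have the same $p(\mathbf V)$. Since $\int h=1/4$, equation (5) gives $Q=1/2+\varepsilon/8$, so they disagree on $Q$. If the functions $k$ are step functions, then so are all the kernels defined above. ∎

### A.2 Proof for Proposition 1 (Tilings as Equations)

It is convenient to work with signed kernels, whose density inequalities were studied by Blekherman et al. (2022). We use unary functions $O,\ell,\kappa,\lambda$, binary functions $S,T_1,\dots,T_d,R_0,\dots,R_d$, and a ternary function $L$. We impose the following identities almost everywhere.

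**(E1)** $O^2=O$, $\ S^2=S$, $\ T_i^2=T_i$, and $L^2=1$, with pointwise squares.

**(E2)** $2\int O=1$, $\ 2\int S(u,v)\,dv=\ell(u)$, and $S(u,v)\big(\ell(u)-2\ell(v)\big)=0$.

**(E3)** $\kappa=\lambda\ell$, and
$$\kappa(u)=\int L(u,x,y)L(u,x,y')L(u,x',y)L(u,x',y')\,dx\,dx'\,dy\,dy'.$$

**(E4)** $R_0=0$, $\ R_i=R_{i-1}+T_i$ for $1\le i\le d$, and $R_d=1$.

**(E5)** $S(u,u')T_i(u,v)T_j(u',v)=0$ for $(i,j)\notin\mathsf H$, and $S(v,v')T_i(u,v)T_j(u,v')=0$ for $(i,j)\notin\mathsf V$.

**(E6)** $O(v)\,S(u,u')\,\big(1-T_1(u,v)\big)\big(\kappa(u)-\kappa(u')\big)=0$.

Replace each function by $4k-2$, with its own symbol $k$. Write each identity as $E=0$ and form $\int E^2$. After renaming bound variables and expanding, this is a density polynomial. It vanishes exactly when the identity holds almost everywhere. Up to renaming of symbols, only finitely many polynomials arise over all tile systems. Values of $k$ in $[0,1]$ give bounded functions, and values in $[1/4,3/4]$ give exactly the $[-1,1]$-valued functions.

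**Proof of (a).** Consider a bounded solution. For almost every $u$, the integral operator $L_u$ with kernel $L(u,\cdot,\cdot)$ is nonzero by (E1). Hence $L_u^*L_u\ne0$, and (E3) gives
$$\kappa(u)=\|L_u^*L_u\|_{\mathrm{HS}}^2>0.$$
Since $\kappa=\lambda\ell$, we have $\ell\ne0$ almost everywhere. Also $\ell\ge0$ by (E1) and (E2). Thus $\ell>0$ almost everywhere.

Draw $u_0$ with density $2O$. Given $u_n$, draw $u_{n+1}$ with density $2S(u_n,\cdot)/\ell(u_n)$. By induction, $(u_0,\dots,u_n)$ has an absolutely continuous law, so the next step is almost surely well defined. Let $(v_m)$ be an independent copy of this chain.

Any finitely many distinct members of the two chains have an absolutely continuous joint law. Almost surely, then, all the identities hold at all such tuples, and
$$O(v_0)=S(u_n,u_{n+1})=S(v_m,v_{m+1})=1,\qquad\kappa(u_n)>0$$
for all $n,m$. By Fubini's theorem, the identities for $S$ in (E1) and (E2) almost surely also hold at $(u_n,v)$ for every $n$ and almost every $v$. Fix an outcome with all these properties.

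By (E1) and (E4), exactly one $i$ has $T_i(u_n,v_m)=1$. Call it $\omega(n,m)$. By (E5), $\omega$ respects $\mathsf H$ and $\mathsf V$. By (E2), $\ell(u_n)=2^{-n}\ell(u_0)$, so
$$0<\kappa(u_n)\le 2^{-n}\ell(u_0)\sup|\lambda|\longrightarrow0.$$
Hence $\kappa(u_n)\ne\kappa(u_{n+1})$ for infinitely many $n$. For each such $n$, (E6) gives $\omega(n,0)=1$. The tiling is recurring.

Finally, the set $\{v:S(u_n,v)=1\}$ has positive measure, and $\ell=2^{-n-1}\ell(u_0)$ almost everywhere on it. So $\ell$ has infinitely many level sets of positive measure.

**Proof of (b).** Let $\omega$ be a recurring tiling. Partition $[0,1]$ into intervals of lengths $2^{-n-1}$ for $n\ge0$, and let $n(u)$ be the index of the interval containing $u$. Put
$$O(u)=\mathbf 1[n(u)=0],\qquad\ell(u)=2^{-n(u)-1},$$
$$S(u,v)=\mathbf 1[n(v)=n(u)+1],\qquad T_i(u,v)=\mathbf 1[\omega(n(u),n(v))=i].$$
Let $R_i=T_1+\dots+T_i$. These choices satisfy (E2), (E4), and (E5).

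Let $n^+$ be the least $m\ge n$ with $\omega(m,0)=1$, which exists by recurrence. Let $L(u,\cdot,\cdot)$ be the step function of the Sylvester–Hadamard matrix of order $2^{n(u)^++1}$. Now (E1) holds. The columns of this matrix are orthogonal, so the integral in (E3) equals $2^{-n(u)^+-1}$. Take this value as $\kappa(u)$, and put $\lambda(u)=2^{n(u)-n(u)^+}$. Then (E3) holds.

If $\omega(n,0)\ne1$, then $n^+=(n+1)^+$, which gives (E6). All functions take values in $[-1,1]$. ∎

### A.3 Proofs for Theorem 2 and Corollary 1

**Theorem 2 (Degree of Unsolvability.)** Apply Theorem 1 to the polynomials of Proposition 1. If $Q$ is not identifiable, Theorem 1(a) gives a common zero with values in $[0,1]$, and hence a recurring tiling. If a recurring tiling exists, parts (b) of the two results show that $Q$ is not identifiable. By Fact 2, identifiability is $\Pi^1_1$-hard. The polynomials come from a fixed finite list, so the tests have bounded size. We may therefore fix $M$, and all in-degrees are bounded by a constant $\Delta$.

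For the upper bound, call a *code* a sequence of models whose kernels are rational-valued dyadic step functions, with corresponding kernels of the $n$th and $(n+1)$st models within $2^{-n}$ in $L^1$. Only the finitely many contexts of the instance are included. Being a code is an arithmetical property of an integer sequence.

Every code converges to a model. Conversely, every model has a code, up to null sets: average its kernels over dyadic boxes and round, which preserves their symmetries.

The latent parents of a node are distinct, and all factors in (2) lie in $[0,1]$. Changing each kernel by at most $\delta$ in $L^1$ therefore changes (2) by at most $\delta$ times the number of observed nodes. So all $p(\mathbf v)$ and $Q$ can be computed to any precision from a code.

Non-identifiability says that there exist two codes with equal positive observational probabilities and different values of $Q$. The condition on the two codes is arithmetical, so the statement is $\Sigma^1_1$. ∎

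**Corollary 1 (No Complete Certificates.)** A sound and complete certificate system would make the identifiable instances, or their complement, recursively enumerable. Eventually correct guesses would make that set $\Delta^0_2$. In each case it would be arithmetical, contradicting Theorem 2. ∎

### A.4 Proof for Corollary 2 (Relational Identification)

In a relational SCM, objects of one type have independent, identically distributed exogenous variables, which we take to be standard Borel. Each attribute has one mechanism. It reads variables of its own object and multisets of variables of related objects, as specified by the relational causal graph.

Take three entity types: Cause, with a binary attribute $A$; Effect, with a binary attribute $Y$; and Hidden, with no observed attribute. For $e\le\Delta$, take the relations
$$\mathrm{Par}_e(\text{Cause},\text{Effect}),\qquad\mathrm{Lat}_e(\text{Hidden},\text{Cause}),$$
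together with $\mathrm{Lat}(\text{Hidden},\text{Effect})$ and $\mathrm{Tag}(\text{Hidden},\text{Cause})$.

The mechanism for $A$ reads its own noise and the multisets of exogenous values related to it by each $\mathrm{Lat}_e$ and by Tag. The mechanism for $Y$ reads its own noise, the exogenous values related by Lat, and the $A$-values related by each $\mathrm{Par}_e$. No aggregators are imposed. This fixes the relational causal graph, and all its groundings are acyclic.

Let $G$ be a diagram from A.3. Only its $Y$-nodes have observed parents, and they have no children. Make each $Y$-node an Effect, every other observed node a Cause, and each latent a Hidden object. Record the labelled edges by the corresponding relations. Number the Cause labels $1,2,\dots$, and relate $\tau$ fresh Hidden objects by Tag to each Cause with label $\tau$.

Given a relational SCM, write the exogenous vector of a Hidden object as a function of one uniform variable. Integrate out each observed node's own noise and its Tag variables. No other node reads these, so the result is a shared SCM on $G$. Conversely, a shared SCM on $G$ defines a relational SCM whose $A$-mechanism recovers $\tau$ from the size of its Tag multiset and applies (1).

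Both translations preserve all observational and interventional distributions on this skeleton, and hence positivity. The two identifiability questions therefore have the same answer. ∎

### A.5 Proofs for Corollaries 3 and 4

**Corollary 3 (Finite Latent Variables.)** Take an instance of Fact 1 and let $C=1+\sum_i|a_i|$. With a binary symbol $k$ and a nullary symbol $s$, put $K(u,v)=k(u,v)k(v,u)$ and
$$f=\sum_i a_i\,t(H_i;K)+Cs.$$
This is a density polynomial, and we apply Theorem 1 to it.

Suppose the inequality holds for all finite graphs. By taking limits, it holds for all symmetric $[0,1]$-valued $K$. Then $f>0$ whenever $s>0$. By Theorem 1(a), $Q$ is identifiable within every class.

Suppose it fails for some graph. Let $k$ be the adjacency step function of that graph, with $0$ and $1$ replaced by $\delta$ and $1-\delta$. For small $\delta>0$, the sum in $f$ lies in $(-C,0)$, so some $s\in(0,1)$ gives $f=0$. By Theorem 1(b), two finite models witness non-identifiability. ∎

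**Corollary 4 (Failure of Neural Duality.)** Apply the reduction of A.3 to the system with one tile and $\mathsf H=\mathsf V=\{(1,1)\}$. It has a recurring tiling, so $Q$ is not identifiable.

Now let $\phi$ be positive and piecewise polynomial. Each unary $k^\phi$ is obtained by integrating out one variable of a function that is polynomial on finitely many polygons. It is thus polynomial on finitely many intervals, up to a null set, and has only finitely many level sets of positive measure. By Proposition 1(a), the functions $k^\phi$ do not form a common zero. Theorem 1(a) now shows that the observational distribution of $\phi$ determines $Q$. ∎

### A.6 Proofs for Theorem 3 and Corollary 5

Both results rest on a version for patterns of the independence theorem of Erdős et al. (1979).

**Lemma 1 (Free Coordinates.)** *For finitely many pairwise non-isomorphic connected patterns, the set of vectors $(t(H))_H$ attained by positive finite models has nonempty interior.*

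*Proof.* Consider the models that are step functions for $N$ equal intervals. They have one parameter for each context and each tuple of interval indices, up to the allowed permutations. Restrict the parameters to $(0,1)$, which makes the models positive. For a pattern with vertex set $V(H)$,
$$t(H)=N^{-|V(H)|}\sum_{\sigma:V(H)\to[N]}\ \prod_{(c,\mathbf e)\in H}x_{c,\sigma(\mathbf e)}.$$
Let $\mathfrak p_N\subseteq\mathbb R[\mathbf z]$ be the ideal of relations among these polynomials for the given connected patterns. It is prime, and $\mathfrak p_{N'}\subseteq\mathfrak p_N$ when $N$ divides $N'$.

We claim that no nonzero polynomial lies in every $\mathfrak p_N$. By multiplicativity, such a polynomial evaluates to $\sum_i a_it(H_i)$, where all $a_i\ne0$ and the possibly disconnected patterns $H_i$ are pairwise non-isomorphic. If none has a vertex, the $t(H_i)$ are distinct monomials in nullary kernels, and the sum is nonzero.

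Otherwise, let $H_1$ have the largest number $N$ of vertices. Consider the monomial obtained from a bijection $\sigma:V(H_1)\to[N]$. It mentions every index, since $H_1$ has no isolated vertex. If it also arises from $H_i$ and $\sigma'$, then $\sigma'$ is surjective. By maximality of $N$ it is bijective, and $\sigma^{-1}\sigma'$ is an isomorphism. So $i=1$, and the coefficient of this monomial is a positive multiple of $a_1$. This proves the claim.

The descending chain of primes $\mathfrak p_{n!}$ stabilizes, because $\mathbb R[\mathbf z]$ has finite Krull dimension. By the claim, it stabilizes at zero. For some $N$ the densities are therefore algebraically independent polynomials in the parameters. By the Jacobian criterion, their differential is surjective at some point of the open parameter cube. The image thus contains an open set. ∎

**Theorem 3 (Complete Estimand Search.)** For (a), Lemma 1 shows that $(\alpha,\beta)$ is an estimand exactly when $\beta(P)q=\alpha(P)$ and $\beta(P)\ne0$ as polynomials in $\mathbf z$. Such a pair exists exactly when $q\in\mathbb F$. In particular, any pair returned by Algorithm 1 is an estimand.

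Suppose that an estimand exists, and let $I_0=I\cap\mathbb Q[\mathbf y]$. Replace $\beta$ by its normal form modulo $I_0$, which is nonzero. We still have $\beta y_0-\alpha\in I$. Its leading monomial $y_0\,\mathrm{LM}(\beta)$ is divisible by the leading monomial of some basis element $r$.

If $\mathrm{LM}(r)$ did not contain $y_0$, then $r$ would lie in $I_0$ and $\mathrm{LM}(r)$ would divide $\mathrm{LM}(\beta)$. This contradicts the normal form. Hence $r=\beta'y_0-\alpha'$, with $\mathrm{LM}(\beta')$ dividing $\mathrm{LM}(\beta)$. For the same reason $\beta'\notin I_0$, so Step 4 succeeds.

For (b), the Jacobian criterion says that the generic rank of $d(P,q)$ exceeds that of $dP$. Choose a point in the open set of Lemma 1 at which both ranks are generic. Near this point, the fiber of $P$ is a manifold with tangent space $\ker dP$, and $dq$ does not vanish on that space. So the open set contains two points with equal $P$ and different $q$. Both come from positive finite models. ∎

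**Corollary 5 (Complete Criterion.)** Let $\mathbf D$ be a district of $G$. Its factor is determined by $p(\mathbf V)$. By hypothesis, the contexts of its nodes depend only on values outside $\mathbf D$. Fix those values, set a subset $\mathbf S\subseteq\mathbf D$ to $1$, and sum the factor over the values of $\mathbf D\setminus\mathbf S$. The result is $t(H(\mathbf S,\mathbf v))$.

Every connected component of a pattern of $G$ has this form for some district. Its density is therefore identified. If $q$ involves only such densities, then $Q$ is identified.

Otherwise $q$ involves a variable $z_H$ which, by (3), occurs in no $P_{\mathbf v}$. Then $q$ is transcendental over $\mathbb F$, and Theorem 3(b) shows that $Q$ is not identifiable. ∎
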